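\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\NS}{\mathrm{NSPACE}(n)}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\rnd}{\mathrm{rnd}}
\newcommand{\val}[1]{\langle #1\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\fl}[1]{\mathsf{#1}}

\title{Critical Inter-Event Times for Reactive Signal Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

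\begin{abstract}
Reactive control under signal temporal logic specifications often assumes that
uncontrollable events are at least $\zeta$ time units apart. Each specification
has a critical value of $\zeta$ above which it can be guaranteed and below which
it cannot. We ask which real numbers occur as critical values when all time
constants are rational. For verification, i.e., for specifications over events
only and for timed automata whose parameter appears only in guards $x\ge\zeta$,
we give a complete answer. A positive real occurs if and only if it is not a
Liouville number and the prefixes of its binary expansion form a
context-sensitive language. For synthesis, we consider controllers that are
constrained only by a fixed dwell time. The first $n$ digits of a finite
critical value are then computable in time $2^{O(n)}$, and every positive
non-Liouville number with this property occurs. In particular, $\pi$ and all
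positive algebraic numbers are critical values. In synthesis, approximating a
fixed finite critical value within $\eps$ takes time polynomial in $1/\eps$, and
no single exponent suffices for all specifications.
\end{abstract}

\section{Introduction}

Signal temporal logic (STL) describes real-time requirements on the trajectories
of a dynamical system \cite{MN04}. Lindemann, Pappas, and Dimarogonas \cite{LPD}
extended it to \emph{reactive risk signal interval temporal logic} (ReRiSITL),
whose formulas may contain risk predicates and uncontrollable propositions. The
latter stand for events such as a failing sensor or a request for help. Their
planning algorithm needs a known lower bound $\zeta$ on the time between events.
In their case study, it finds no plan for $\zeta=1$ and finds one for $\zeta=5$.

A designer will then want to know how often the environment may interrupt.
Increasing $\zeta$ only weakens the environment, so every specification has a
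\emph{critical inter-event time} $\zeta^*$. All time constants are rational, all
timing constraints are linear, and the dependence on $\zeta$ is monotone. One may
therefore expect that $\zeta^*$ is rational and that symbolic methods can find it
much faster than a search over ever finer grids. Both expectations fail. We show
that the possible values of $\zeta^*$ are governed by computational complexity
and by Diophantine approximation.

\subsection{Related Work}

Realizability of metric interval temporal logic is undecidable in general
\cite{DGRR,BEG}. Bounded variability of all signals permits determinization and
hence synthesis \cite{MNP07,NP10}. Lemma~\ref{lem:game} is a version of this fact
for the present semantics. Our formulas test exact distances by nonpunctual
operators, as is done in \cite{BEG}.

Treating $\zeta$ as unknown leads to parametric timed automata \cite{AHV} and
parametric timed games \cite{DFPP}, see \cite{Andre} for a survey. Miller
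\cite{Miller} proved that reachability is undecidable with an irrational constant
by storing counters as multiples of it. This uses exact comparisons with the
constant, which a lower bound between events does not provide. Parameters that
appear only as lower or only as upper bounds were introduced in \cite{HRSV}.
Emptiness is then decidable \cite{HRSV,BLT}, although the set of feasible
valuations of several parameters cannot in general be synthesized \cite{JLR}. We
are not aware of a published classification of the thresholds of one such
parameter.

The robustness literature studies small perturbations of rational guards
\cite{Puri,BMS,SBMR}. In particular, \cite{BMS} bounds the enlargement that needs
to be considered when all guards are enlarged. Theorem~\ref{thm:liouville} is of
this kind, but perturbs only the parametric guards, and in both directions. Half
of its proof uses Boja\'nczyk's game for the limitedness problem \cite{Boj}.

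The classification of a numerical invariant by computability has a model in the
theorem of Hochman and Meyerovitch on entropies of multidimensional shifts
\cite{HM}. Our main construction uses hierarchical self-simulation, an idea due
to G\'acs \cite{Gacs} and developed for tilings in \cite{DRS}. Those
constructions have infinitely many cells at their disposal. Here, all levels of
the hierarchy must share finitely many real registers.

\subsection{Contributions}

Our \emph{first contribution} is a complete classification for verification
(Theorem~\ref{thm:verification}). A positive real is the critical inter-event
time of a formula without predicates, or of a timed automaton with guards
$x\ge\zeta$, if and only if it is not Liouville and its binary prefixes can be
recognized in nondeterministic linear space. Our \emph{second contribution}
concerns synthesis for arbitrary ReRiSITL formulas, with a fixed dwell time and
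no further dynamics (Theorem~\ref{thm:synthesis}). A positive non-Liouville
number is critical if and only if its first $n$ digits can be computed in time
$2^{O(n)}$. We do not determine which Liouville numbers occur in synthesis. Our
\emph{third contribution} is an unconditional lower bound in the same setting
(Corollary~\ref{cor:lower}). For every $k$, there is a fixed specification whose
critical value cannot be approximated within $\eps$ in time $O(\eps^{-k})$.

\textbf{Structure.} Section~\ref{sec:prelim} states the problems, and
Section~\ref{sec:necessary} proves the necessary conditions.
Sections~\ref{sec:buffer} and~\ref{sec:formula} construct a specification with a
prescribed critical value. Section~\ref{sec:main} derives the main theorems, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Formulation}
\label{sec:prelim}

Let $\{x\}$ denote the fractional part of $x\in\mathbb{R}$. A real $\alpha$ is a
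\emph{Liouville number} if it is irrational and, for every $c$, there are
integers $p$ and $q\ge2$ with $|\alpha-p/q|<q^{-c}$. Let $\Pre(\alpha)$ be the
set of finite prefixes of the binary expansion of $\{\alpha\}$, where dyadic
numbers end in zeros.

The class $\NS$ consists of the context-sensitive languages and is closed under
complement \cite{Imm,Sze}. The class $\EE:=\mathrm{DTIME}(2^{O(n)})$ equals
alternating linear space \cite{CKS}. We also use the following standard facts
\cite{GTW}. Languages of infinite words that are definable in monadic
second-order logic (MSO) are recognized by B\"uchi automata and by deterministic
parity automata. Finite parity games have positional winning strategies, and are
solvable in polynomial time if the number of priorities is fixed.

\subsection{ReRiSITL with Sporadic Events}

We recall the logic of \cite{LPD}. A \emph{risk predicate} holds at a state
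$\boldsymbol{x}$ if $R(-h(\boldsymbol{x},\boldsymbol{X}))\le\gamma$, where $h$ is
a predicate function, $\boldsymbol{X}$ a random vector, $R$ a risk measure, and
$\gamma$ a threshold. Only the truth values of these predicates matter here. Let
$\Sigma$ be the finite set of their joint valuations that some state attains, and
call $\by:\mathbb{R}_{\ge0}\to\Sigma$ a \emph{predicate signal}. A Boolean signal
$\bs$ gives the truth values of finitely many \emph{uncontrollable propositions}.
Formulas are built as
\[
\phi::=\top\mid\mu\mid\neg\phi\mid\phi'\wedge\phi''\mid\phi'U_I\phi''\mid
\phi'\underline{U}_I\phi'',
\]
where $\mu$ is a risk predicate or an uncontrollable proposition, and
$I\subseteq\mathbb{R}_{\ge0}$ is a nonsingular interval with rational or infinite
endpoints. The formula $\phi'U_I\phi''$ holds at $t$ if $\phi''$ holds at some
$t''$ with $t''-t\in I$ and $\phi'$ holds strictly between $t$ and $t''$. The
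past operator $\underline{U}_I$ is defined in the same way with $t-t''\in I$ and
$t''\ge0$. The operators $F_I$, $G_I$, $\underline{F}_I$, and $\underline{G}_I$
are derived as usual. The pair $(\by,\bs)$ satisfies $\phi$ if $\phi$ holds at
time $0$.

An \emph{event formula} is a formula without risk predicates. An
\emph{invariant} is a formula $G_{[0,\infty)}\psi$ in which $\psi$ has no future
operators. An \emph{event} is a time at which some uncontrollable proposition is
true. The signal $\bs$ is \emph{$\zeta$-sporadic} if any two events are at least
$\zeta$ apart, cf.\ \cite[Assumption~2]{LPD}. A \emph{switch} is a time at which
$\by$ is not locally constant. The next assumption plays the role of the minimum
delay by which \cite{LPD} excludes Zeno behavior.

\begin{assumption}\label{ass:dwell}
A rational dwell time $\theta>0$ is fixed. The controller may produce exactly
those predicate signals whose switches are at least $\theta$ apart.
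\end{assumption}

A \emph{strategy} maps signals $\bs$ to predicate signals. It is required to be
nonanticipative, i.e., inputs that agree on $[0,t]$ yield outputs that agree on
$[0,t]$.

\begin{definition}[Critical inter-event time]
A formula $\phi$ is \emph{$\zeta$-realizable} if one strategy satisfies $\phi$
for all $\zeta$-sporadic $\bs$. Its critical inter-event time is
\[
\zeta^*(\phi):=\inf\{\zeta>0\mid\phi\text{ is $\zeta$-realizable}\}\in[0,\infty].
\]
\end{definition}

\begin{example}
Let $\theta=1$ and let $\mu$ be a predicate that can take both truth values.
Consider
\[
\phi:=G_{[0,\infty)}\big(\mu^{\mathrm{uc}}\Rightarrow G_{(0,2)}\mu\big)\wedge
G_{[0,\infty)}F_{[0,\infty)}G_{(0,1)}\neg\mu .
\]
Each request must be served for two time units, and a break of one time unit must
recur. Periodic requests leave room for the break exactly when their period is at
least $3$, and $\zeta^*(\phi)=3$.
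\end{example}

\subsection{From Event Formulas to Timed Automata}
\label{sec:ta}

A \emph{timed automaton} $\T$ is here a timed B\"uchi automaton \cite{AD} whose
guards are conjunctions of comparisons of clocks with rational constants and of
\emph{parametric} comparisons $x\ge\zeta$. The transition times of a run satisfy
$0=t_0\le t_1\le\cdots$ and diverge. Let
\[
\zeta^*(\T):=\sup\{\zeta>0\mid\T\text{ has an accepting run for }\zeta\},
\qquad\sup\emptyset:=0 .
\]
For instance, $\T$ may describe the faulty behaviors of a given closed loop.

An event formula $\phi$ is $\zeta$-realizable if and only if no $\zeta$-sporadic
signal violates it. The finitely variable signals that satisfy $\neg\phi$ are
recognized by a timed automaton without parameter \cite{FMNP}. Restrict it to
signals with isolated events, add a clock $x$ that is reset at each event, and
require $x\ge\zeta$ at each event but the first. The result $\T_\phi$ satisfies
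$\zeta^*(\T_\phi)=\zeta^*(\phi)$.

\subsection{Problem Definition}

\begin{problem}[Verification]\label{prob:1}
Which positive reals equal $\zeta^*(\phi)$ for an event formula $\phi$, or
$\zeta^*(\T)$ for a timed automaton $\T$?
\end{problem}

\begin{problem}[Synthesis]\label{prob:2}
Under Assumption~\ref{ass:dwell}, which positive reals equal $\zeta^*(\phi)$ for
an ReRiSITL formula $\phi$, and how fast can they be approximated?
\end{problem}

\section{Necessary Conditions on Critical Inter-Event Times}
\label{sec:necessary}

In this section, the formula or automaton is fixed, and all implied constants may
depend on it.

\subsection{Computing the Digits}

\begin{lemma}\label{lem:game}
Fix $\phi$, $\theta$, and $0<\zeta_0<\zeta_1$. Given
$\zeta=p/q\in[\zeta_0,\zeta_1]$, one can decide in time polynomial in $q$ whether
$\phi$ is $\zeta$-realizable.
\end{lemma}

\begin{proof}
Rescale time so that $\theta$ and the finite interval endpoints in $\phi$ are
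integers. Let the integer $H\ge2$ exceed $\theta$, $\zeta_1$, and the sum of
these endpoints. Call a time \emph{marked} if it is an integer, an event, or a
switch, and label it with the values of $(\by,\bs)$ at and just after it. The
number of marked times per time unit is bounded independently of $q$. The
\emph{type} at an integer $k$ records, for the marked times in $[k-5H,k]$, their
labels, their integer parts relative to $k$, and the order of their fractional
parts.

We first show that $\phi$ is an $\omega$-regular property of the sequence of
types. The nonnegative times $t+j$, with $t$ marked and $j$ an integer with
$|j|\le H$, cut the time axis into \emph{cells}, which are points and open
intervals. Every subformula is constant on every cell. Indeed, an until formula
can change its value at $t$ only if $t$, or $t$ shifted by an endpoint of its
interval, is $0$ or a time at which one of its arguments changes.

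Represent a point cell by itself, and an open cell by a time sufficiently close
to its left end. Label a cell with representative $t$ by its kind, by the values
of $(\by,\bs)$ on it, and by the relative position of the cell containing $t+j$,
if any, for each $|j|\le H$. These labels come from a finite alphabet. They
determine which cells meet the interval $I$ placed after or before $t$. Hence the
clauses of the semantics are first-order conditions on the word of labeled cells.
The labeled cells in $[k,k+1)$ are determined by the type at $k+2H+1$. Some
deterministic parity automaton, independent of $q$, therefore reads the types and
accepts exactly when $\phi$ is satisfied.

Now consider the following game. At time $0$, the environment chooses $\bs(0)$,
and the controller chooses $\by$ at and just after $0$. From a marked time $t$,
the controller announces a time $t'>t$, which is its next planned switch or the
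next integer, whichever is earlier. The environment either lets $t'$ pass without
an event, or places an event in $(t,t']$ subject to the bound $\zeta$. At the
resulting time, the controller chooses $\by$ at and just after it, subject to the
dwell time. It must switch if this time is neither an integer nor an event. Time
diverges in every infinite play, and the parity automaton decides the winner.

A winning strategy in this game is a nonanticipative strategy for $\phi$.
Conversely, apply a nonanticipative strategy to the events seen so far, followed
by no further event. The output agrees with the actual output before the next
event, and so provides the moves of the controller.

A position of the game consists of a state of the parity automaton and boundedly
many labeled recent or announced times, measured from the last integer. Identify
two positions if they are related by an increasing bijection of $\mathbb{R}$ that
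fixes $0$ and commutes with translation by $1/q$. Such maps preserve all rules
and all types, so this is a bisimulation. A class is described by the integer
parts of the times multiplied by $q$ and the order of their fractional parts. We
obtain a parity game of size polynomial in $q$ with a fixed number of priorities.
\end{proof}

\begin{theorem}\label{thm:digits}
If $\zeta^*(\phi)<\infty$ under Assumption~\ref{ass:dwell}, then
$\Pre(\zeta^*(\phi))\in\EE$. If $\zeta^*(\T)<\infty$, then
$\Pre(\zeta^*(\T))\in\NS$.
\end{theorem}

\begin{proof}
For rational $\zeta^*$, the set of prefixes is regular. Otherwise, a word of
length $n$ is a prefix if and only if $b<\zeta^*<b+2^{-n}$, where $b$ is its
value plus $\lfloor\zeta^*\rfloor$. For a formula, fix
$0<\zeta_0<\zeta^*<\zeta_1$. Each of the two comparisons is then trivial or is
decided by Lemma~\ref{lem:game} with $q=2^n$. For an automaton, we need a
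nonemptiness test and an emptiness test on region automata \cite{AD} whose states
have $O(n)$ bits. Both are in $\NS$, by closure under complement.
\end{proof}

\subsection{Distance from the Rationals}

\begin{theorem}\label{thm:liouville}
For a timed automaton $\T$, the value $\zeta^*(\T)$ is never a Liouville number.
\end{theorem}

\begin{proof}
Let $\zeta^*:=\zeta^*(\T)$ be finite and irrational. We may assume that all
constants are integers and that one clock is reset on every transition, so that
$t_{i-1}\le t_i$ can be written as a guard. Let $w$ be the number of clocks.

Call a sequence of transitions \emph{viable} if it belongs to an accepting run
for $\zeta=0$. The viable sequences form an $\omega$-regular language \cite{AD}.
For them, strictness of guards can be ignored. Suppose that times $t_i$ satisfy
the guards for $\zeta$ with all inequalities made nonstrict, and let $t_i^0$
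witness viability. For $0<\lambda<1$, the times
$(1-\lambda)(t_i-t_0)+\lambda t_i^0$ form an accepting run for
$(1-\lambda)\zeta$. Hence $\zeta^*\ge\zeta$.

Fix $p/q\in(0,\zeta^*+1]$. Multiply time by $q$ and write the scaled parameter as
$p+\eta$ with $|\eta|<1$. Along a sequence of transitions, the nonstrict guards
consist of \emph{hard} constraints $t_i-t_j\ge c$ with $c\in\mathbb{Z}$ and
\emph{soft} constraints $t_i-t_j\ge c+\eta$ with $c=p$. A \emph{pattern} is a
viable sequence together with integers $b_i$ such that the \emph{slack}
$b_i-b_j-c$ is at least $0$ for hard constraints and at least $-1$ for soft ones.
Every accepting run gives a pattern with $b_i=\lfloor t_i\rfloor$. If $\eta\ge0$,
all its slacks are nonnegative.

The \emph{graph} of a pattern has the indices and two symbols $\top,\bot$ as
vertices. A constraint of slack $0$ gives an edge $j\to i$, which is hard or soft
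like the constraint. A constraint of slack $-1$ gives soft edges $\top\to i$ and
$j\to\bot$. For the pattern of a run, put $f_i:=t_i-b_i$, $f_\top:=1$, and
$f_\bot:=0$. Then
\begin{equation}\label{eq:edges}
f_i\ge f_j\ \text{ on hard edges }j\to i,\qquad
f_i\ge f_j+\eta\ \text{ on soft edges }j\to i .
\end{equation}

Encode the graph as an infinite word. Its $i$th letter lists the resets of the
$i$th transition and the edges it contributes, where earlier vertices are named
by the clocks last reset there. The alphabet does not depend on $q$. A B\"uchi
automaton $\mathcal{A}$ with $N=O(q^w)$ states recognizes the encodings of
patterns. It checks viability and stores, for each clock, the increase of $b_i$
since the last reset, truncated just above the largest scaled constant.

\emph{Case 1: $p/q<\zeta^*$.} There is an accepting run for some $\eta>0$. Its
pattern has no negative slack. By \eqref{eq:edges}, no forward or backward
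infinite walk in its graph traverses soft edges infinitely often. These
properties are definable in MSO independently of $q$. For example, such a forward
walk exists if and only if there is a nonempty set $Z$ of soft edges in which the
head of each edge reaches the tail of an edge of $Z$. Hence some pattern with
these properties has an encoding $gh^\omega$ with $|g|,|h|=O(N)$.

In its graph, no cycle contains a soft edge, so it suffices to count soft edges
on simple paths. Such a path visits the vertices created during $g$ only $O(N)$
times. Between these visits, it cannot traverse two translates of the same soft
edge. Otherwise, right translates of the segment between them would form a
forbidden infinite walk. Thus every path has at most $M=O(N^2)$ soft edges, where
we take $M\ge1$.

Let $f_i$ be the largest number of soft edges on a path ending in $i$, divided by
$2M$. The times $b_i+f_i$ satisfy all constraints for $\eta=1/(2M)$. For slack
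$0$ this holds by construction, and for positive slack because $f_i\in[0,1/2]$.
Therefore $\zeta^*-p/q\ge1/(2Mq)$.

\emph{Case 2: $p/q>\zeta^*$.} The \emph{distance} from one vertex to another is
the least number of soft edges on a connecting path, or $\infty$ if there is
none. Suppose that, in some pattern, the distance from $\top$ to $\bot$ is at
least $M$. Put $f_i:=\max(0,1-\mathrm{dist}(\top,i)/M)$. Then the times $b_i+f_i$
satisfy all constraints for $\eta=-2/M$. Since $\zeta^*<p/q$, the distance from
$\top$ to $\bot$ is bounded over all patterns. We show that it is $O(N)$,
following \cite{Boj}.

Let $\mathcal{D}$ be a nondeterministic automaton that reads the encoding and
guesses a subset of the edges. It tracks reachability through guessed edges among
$\top$, $\bot$, and the vertices currently named by clocks. It accepts a finite
prefix once $\top$ reaches $\bot$. A transition has cost $1$ if it guesses a soft
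edge, and cost $0$ otherwise. The automaton $\mathcal{D}$ does not depend on $q$,
and its least cost of acceptance equals the distance up to a constant factor. Let
$M$ bound this cost over all patterns.

Consider a game in which Player~1 builds a run of $\mathcal{A}$, and Player~2
answers each letter by marking some transitions of $\mathcal{D}$ on that letter.
Player~2 wins if
\begin{enumerate}
\item[(i)] no marked run of $\mathcal{D}$ has infinite cost, and
\item[(ii)] some marked run accepts a prefix whenever the run of $\mathcal{A}$ is
accepting.
\end{enumerate}
Player~2 wins by marking the transitions that extend a cheapest run to their
source state into a cheapest run to their target state, of cost at most $M$. The
winning condition is recognized by a deterministic parity automaton independent
of $q$. So Player~2 has a positional winning strategy on its product with
$\mathcal{A}$, which has $O(N)$ states.

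Under this strategy, a marked run cannot repeat a pair of a product state and a
state of $\mathcal{D}$ with positive cost in between. Player~1 could repeat that
segment forever and violate (i). Hence all marked runs have cost $O(N)$. By (ii),
the distance from $\top$ to $\bot$ is at most $CN$ in every pattern, for a
constant $C\ge1$. By \eqref{eq:edges}, there is no accepting run with
$-1/(CN)<\eta<0$. Therefore $p/q-\zeta^*\ge1/(CNq)$.

In both cases, $|\zeta^*-p/q|=\Omega(q^{-2w-1})$.
\end{proof}

\section{From Real Numbers to Buffer Automata}
\label{sec:buffer}

We now turn to sufficiency. A burst of $k+1$ events lasts at least $k\zeta$ time
units. This is the only access to $\zeta$ that we have, and the following model
isolates it.

\subsection{Buffer Automata}

\begin{definition}[Buffer automaton]
A buffer automaton has finitely many states, an initial state, and real registers
$r_1,\dots,r_d$ that are initially $0$. Each state is owned by the environment or
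by the controller, and its owner chooses one of two moves. A move has a target
state, integers $k_j\ge1$ and $m_j\ge0$ for $j=1,\dots,d$, an index $i$, and a
flag. For the parameter $\zeta$, it first sets
\[
r_j:=\max(-1,\;r_j+k_j\zeta-m_j)\qquad\text{for all }j .
\]
The environment loses if some $r_j>1$. Otherwise, the flag acts as follows:
\begin{itemize}
\item $\fl{none}$ does nothing, and $\fl{floor}$ sets $r_i:=\max(0,r_i)$;
\item under $\fl{test}$, the play continues if $r_i\le0$, and otherwise the
environment loses;
\item under $\fl{final}$, the environment wins if $r_i\le0$, and otherwise loses;
\item under $\fl{accept}$ the environment wins, and under $\fl{reject}$ it loses.
\end{itemize}
The controller wins all plays that the environment does not win, including
infinite ones.
\end{definition}

For the rest of this section, let $\alpha>0$ be irrational and not Liouville,
with $\Pre(\alpha)\in\EE$. Fix an alternating linear-space \emph{acceptor} for
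$\Pre(\alpha)$. If $\Pre(\alpha)\in\NS$, take a nondeterministic one. We build a
buffer automaton in which the winner changes at $\alpha$.

The idea is as follows. At $\zeta=\alpha$, a machine $\M_n$ with $O(n)$ bits of
memory can shift a register by known amounts to a precision of about $2^{-3n}$.
It can thus store $n/2$ bits in each register. With enough registers, this is
room for the whole state of the larger machine $\M_{2n}$, which $\M_n$ then
simulates. The registers of $\M_{2n}$ are the small remainders in the same
registers. Since $k_j\ge1$ and $\alpha$ is irrational, no access to the stored
bits can be undone exactly. The machine $\M_n$ therefore counts its accesses and
deducts them from the increment that $\M_{2n}$ asks for. This makes the
simulation exact at all finer scales.

\subsection{Constants and Steps}

For $k\in\mathbb{Z}$, let $\val{k}$ be $k\alpha$ minus the nearest integer. Note
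that $\val{k\pm k'}=\val{k}\pm\val{k'}$ whenever the right-hand side has absolute
value below $1/2$.

Since $\alpha$ is irrational and not Liouville, there is a $c$ with
$|\val{q}|\ge(2q)^{-c}$ for all $q\ge1$. For an integer $Q\ge2$, Dirichlet's
theorem gives $q\le Q$ with $|\val{q}|<1/Q$. The first $\lceil(2Q)^c\rceil$
multiples of $q\alpha$ go around $\mathbb{R}/\mathbb{Z}$ in steps shorter than
$1/Q$. Taking $Q=2^{3n+1}$, we find an integer $D\ge5$ with the following
property. For all large $n$, with
\[
\eps:=2^{-n},\qquad K:=2^{Dn},
\]
every subinterval of $[0,1]$ of length $\eps^3/2$ contains $\{u\alpha\}$ for some
integer $1\le u\le\eps^5K$.

We call $n$ the \emph{level}. It is always even and at least $n_0$, which is
chosen last. Passing to level $2n$ squares both $\eps$ and $K$. Let $a=a_n$ be
$\{\alpha\}$ truncated to $3Dn$ binary digits. For integers $|z|\le2K^2$, the
numbers $za$ and $z\alpha$ agree modulo $1$ up to $2/K\le2\eps^5$. Let $u=u_n$ be
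the least positive integer with $\{ua\}\in[\eps^3,2\eps^3]$, so that
$u\le\eps^5K$. For integers $0\le z\le2K^2$, define
\[
\rnd(z):=z-\Big\lfloor\frac{\{za\}}{\{ua\}}\Big\rfloor u,\qquad
e:=\rnd(K)-2u,\qquad\ell:=3u/\eps,\qquad B:=2^{n/2}-1 .
\]
Since $\{\rnd(z)a\}<\{ua\}$, we have
\begin{align}
0\le z-\rnd(z)&\le\eps^2K, & |\val{\rnd(z)}|&\le3\eps^3,\label{eq:rnd}\\
|e-K|&\le2\eps^2K, & -5\eps^3\le\val{e}&<0,\label{eq:e}\\
0<\ell&\le3\eps^4K, & 2\eps^2<\val{\ell}&<7\eps^2 .\label{eq:l}
\end{align}

A \emph{step} $(k,k^*,i,\fl{f})$ denotes a move with index $i$, flag $\fl{f}$,
$k_i=k^*$, and $k_j=k$ for $j\ne i$, where each $m_j$ is the integer nearest to
$k_j\alpha$. At $\zeta=\alpha$, it adds $\val{k^*}$ to $r_i$ and $\val{k}$ to the
other registers. It is \emph{admissible at level $n$} if
\[
|k-K|,\ |k^*-K|\le\eps K\qquad\text{and}\qquad|\val{k}|,\ |\val{k^*}|\le\eps .
\]
By \eqref{eq:e} and \eqref{eq:l}, the \emph{basic steps}
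\[
\beta(j,i,\fl{f}):=(e,\,e+j\ell,\,i,\,\fl{f}),\qquad|j|\le2B+1,
\]
are admissible. Such a step adds the drift $\val{e}$ to all registers, and in
addition $j\val{\ell}$ to $r_i$.

\subsection{The Self-Simulating Machine}

\textbf{The tape.} At level $n$, the registers hold values
\begin{equation}\label{eq:digits}
r_i=2v_i\val{\ell}+\xi_i
\end{equation}
with \emph{digits} $v_i\in\{0,\dots,B\}$ and small \emph{remainders} $\xi_i$. The
number $d$ is even, the registers are paired, and the digits of a pair sum to
$B$. The digits thus form a tape of $dn/4$ bits.

To \emph{read} $v_i$, the environment guesses $v\in\{0,\dots,B\}$ bit by bit. The
machine performs $\beta(-2v-1,i,\fl{test})$ and $\beta(2v+1,i,\fl{none})$, and
then does the same on the partner register with $B-v$. Suppose that all
remainders stay within $2\eps^2<\val{\ell}$ of zero. Then the first test succeeds
if and only if $v\ge v_i$, and the second if and only if $v\le v_i$. To
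\emph{write} $v'$ over a known digit $v$, the machine performs
$\beta(2v'-2v,i,\fl{none})$ and the opposite change on the partner.

\textbf{The machine.} Algorithm~\ref{alg} describes $\M_n$. Its initial state
contains $a_n$ and $u_n$. Outside line~1, every action for which no step is
specified is accompanied by $\beta(0,1,\fl{none})$. All states belong to the
environment unless stated otherwise. The Turing machine $P$ in line~7 maps a
state of $\M_{2n}$ and the choice of a move to the step and the target state of
that move.

\begin{algorithm}[ht]
\caption{The machine $\M_n$.}\label{alg}
\begin{algorithmic}[1]
\State The environment guesses $a_{2n}$. Check the guess, and then find $u_{2n}$
by trying one candidate per step. Meanwhile, perform the steps
$\beta(0,i,\fl{floor})$ with $i$ cycling through $1,\dots,d$.
\State The environment either ends the play by $\beta(1,1,\fl{final})$ or
continues.
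\State Put the initial state of $\M_{2n}$ on the tape by the steps
$\beta(2v_i,i,\fl{none})$, $i=1,\dots,d$.
\Loop
\State Put back the digit removed in the previous iteration, if any.
\State Read who owns the state on the tape, and let that player choose its move.
\State Run $P$ on the tape. Leave the target state there, and memorize the step
$(k,k^*,i,\fl{f})$.
\State Read and memorize $v_i$, and remove it by $\beta(-2v_i,i,\fl{none})$.
\State Perform the transfer \eqref{eq:transfer}.
\EndLoop
\end{algorithmic}
\end{algorithm}

The check in line~1 depends on the acceptor. A nondeterministic acceptor is run
by the environment, and the machine proceeds only when it accepts. For an
alternating acceptor, the controller either lets the machine proceed or
\emph{challenges} the guess. After a challenge, the acceptor is run with the
controller making its universal choices, and its verdict ends the play by
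$\beta(0,1,\fl{accept})$ or $\beta(0,1,\fl{reject})$.

For line~9, let $t$ be the number of steps taken in lines~5--8 of the current
iteration. Put
\[
z_0:=0,\qquad z_j:=\rnd\big(\lfloor j(k-te)/K\rfloor\big)\quad(0<j<K),\qquad
z_K:=k-te,
\]
and define $z_j^*$ in the same way from $k^*$. The \emph{transfer} consists of
the steps
\begin{equation}\label{eq:transfer}
(z_j-z_{j-1},\ z_j^*-z_{j-1}^*,\ i,\ \fl{f}_j),\qquad j=1,\dots,K,
\end{equation}
where $\fl{f}_j=\fl{none}$ for $j<K$ and $\fl{f}_K=\fl{f}$.

\textbf{Closing the self-reference.} First define $\M_n$ with an arbitrary
Turing machine $P'$ with one binary tape in place of $P$. A state of $\M_n$ is a
string of fixed-width fields. They hold
\begin{itemize}
\item the owner, the current instruction, $n$ in unary, and $d$;
\item the transition table, the control state, and the head position of $P'$;
\item a configuration of the acceptor on an input of length $6Dn$;
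\item a fixed number of numbers with $O(Dn)$ bits, including $a_n$, $u_n$,
$a_{2n}$, $u_{2n}$, $k$, $k^*$, $t$, and $j$.
\end{itemize}
The tape is not part of the state. The length of a state is thus at most $Cn$
once $n$ is large compared with $d$ and $P'$, where the integer $C$ depends only
on $D$ and the acceptor. A move that is undefined, overflows a field, or has a
nonpositive increment $k_j$ is replaced by a rejecting move.

Computing a move takes a bounded number of arithmetic operations, a lookup in the
table of $P'$, a step of the acceptor, or the extraction of a digit from the next
initial state. Hence one Turing machine $P$ with one binary tape computes all
moves, in polynomial time and in space at most $C'$ times the length of the
state, for an integer $C'$. The machine $P$ and the constant $C'$ do not depend
on $n$, $d$, or $P'$, since these are part of its input.

Now set $P':=P$ and $d:=8CC'$. The tape of $\M_n$ has $2CC'n$ bits, which
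suffices to run $P$ on a state of $\M_{2n}$. Each step of $P$ costs one read and
one write. With correct reads, $t$ is therefore bounded by a polynomial in $n$.
Finally, choose $n_0$ so large that, for $n\ge n_0$, this polynomial is at most
$1/(5\eps)$ and all other estimates in this section hold.

\subsection{Correctness}

Consider a finite play of $\M_n$ at $\zeta=\alpha$. If it completes line~3, it
\emph{induces} a shorter play of $\M_{2n}$. This play starts with the remainders
$\xi_i$ at that moment as its register values, and makes the moves chosen in
line~6 until it ends. Call a play \emph{faithful} if it does not start the search
for $u_{2n}$ with a wrong guess of $a_{2n}$, and if its induced play, if any, is
faithful.

\begin{lemma}\label{lem:sim}
Consider a faithful play of $\M_n$ at $\zeta=\alpha$ that starts with registers
in $[-\eps/2,0]$.
\begin{enumerate}
\item[(a)] All steps are admissible at level $n$, and the registers stay in
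$[-\eps,\eps]$.
\item[(b)] The two tests of a read both succeed if and only if the guessed digit
is correct.
\item[(c)] After each iteration, the tape and the remainders equal the state and
the registers of the induced play, where the removed digit counts as part of the
tape. The last step of the iteration applies the same flag to the same value as
the induced step.
\item[(d)] The $\fl{final}$ step in line~2 is applied to a value in $(0,\eps]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the length of the play, for all levels at once. In line~1, no
register becomes positive, since $\val{e}<0$. Each register is set to $0$ once
every $d$ steps. The registers thus stay in $[-\eps,0]$, and lie in
$[-5d\eps^3,0]$ after the first $d$ steps. Line~1 takes at least $6Dn\ge d$
steps. Now (d) follows from \eqref{eq:e} and \eqref{eq:l}. After line~3,
\eqref{eq:digits} holds with remainders in
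$[-5(2d+1)\eps^3,0]\subseteq[-\eps^2/2,0]$.

The induction hypothesis hence applies to the induced play. Its registers $r_j'$
stay in $[-\eps^2,\eps^2]$, and its increments satisfy
\[
|k-K^2|\le\eps^2K^2,\qquad|\val{k}|\le\eps^2,
\]
as does $k^*$. Consider an iteration that starts with the correct tape and with
$\xi_j=r_j'$. After $t'\le1/(5\eps)$ basic steps, the remainders are
$r_j'+t'\val{e}$, of absolute value at most $2\eps^2$. So (b) holds during these
steps, and a wrong guess ends the play. The machine $P$ is therefore run
correctly, and $t\le1/(5\eps)$.

By \eqref{eq:rnd}, the increments of the transfer satisfy
\[
|z_j-z_{j-1}-K|\le\Big|\frac{k-te}{K}-K\Big|+\eps^2K+1
\le2\eps^2K+2t+1\le\eps K .
\]
Moreover, $|\val{z_j}|\le3\eps^3$ for $j<K$, and $\val{z_K}=\val{k}-t\val{e}$ has
absolute value at most $2\eps^2$. The same holds for $z_j^*$. All steps of the
transfer are thus admissible. Throughout the iteration, even during a read with a
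wrong guess,
\[
|r_j|\le(2B+1)\val{\ell}+4\eps^2\le14\eps^{3/2}+4\eps^2\le\eps .
\]
This proves (a). The iteration adds exactly $t\val{e}+\val{z_K}=\val{k}$ to the
remainders $\xi_j$ with $j\ne i$, and exactly $\val{k^*}$ to $\xi_i$. The digit of
register $i$ was removed in line~8. So $r_i=r_i'+\val{k^*}$ when the flag
$\fl{f}$ is applied, which proves (c).
\end{proof}

\begin{theorem}\label{thm:buffer}
Let $\alpha>0$ be irrational and not Liouville, with $\Pre(\alpha)\in\EE$. There
is a buffer automaton, with an initial state owned by the environment, in which
the environment has a winning strategy for every $\zeta<\alpha$ and the
controller has one for $\zeta=\alpha$. If $\Pre(\alpha)\in\NS$, the controller
need not own any state.
\end{theorem}

\begin{proof}
Take $\M_{n_0}$. By Lemma~\ref{lem:sim}(c), a $\fl{final}$ or $\fl{accept}$ flag
in a faithful play originates in line~2 or line~1 of some level.

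Let $\zeta=\alpha$. With a nondeterministic acceptor, the controller never has a
choice, every play is faithful, and $\fl{accept}$ does not occur. With an
alternating acceptor, let the controller challenge exactly the wrong guesses and
then prevent the acceptor from accepting. In line~6, it follows the same rule in
the induced play. Again, every play is faithful and $\fl{accept}$ does not occur.
By Lemma~\ref{lem:sim}(c) and (d), every $\fl{final}$ flag is applied to a
positive value. So the controller wins.

Let $\zeta<\alpha$, and choose a level $n^*=2^jn_0$ with
$2^{-n^*}\le\alpha-\zeta$. The environment selects its moves as if the parameter
were $\alpha$. It guesses all constants and digits correctly and makes the
acceptor accept. In line~2, it continues at the levels below $n^*$ and ends the
play at level $n^*$. Every iteration is then finite, and so is the play.

At $\alpha$, no $\fl{test}$ fails, and the play ends with $\fl{accept}$ or with
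$\fl{final}$ on a value of at most $2^{-n^*}$. Execute the same moves at $\zeta$.
By induction, the registers are never larger than at $\alpha$, so no $\fl{test}$
fails and no register exceeds $1$. Since the last move has $k_i\ge1$, a
$\fl{final}$ flag is applied to a value of at most
$\max(-1,2^{-n^*}-(\alpha-\zeta))\le0$. So the environment wins.
\end{proof}

\section{From Buffer Automata to ReRiSITL Specifications}
\label{sec:formula}

Let a buffer automaton be as in Theorem~\ref{thm:buffer}. Choose an integer $W$
that exceeds $\alpha+\theta+2+m_j$ for all constants $m_j$ of all moves. Let
$\mu$ be a risk predicate that can take both truth values.

A \emph{round} that starts at time $T$ represents a move together with old and
new values $r,r'\in[-1,1]^d$. It consists of
\begin{itemize}
\item a start event at time $T$;
\item for each $j$, a burst of $k_j+1$ events, the first at $T+jW+r_j$ and the
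last at $T+jW+m_j+r_j'$;
\item an end event at time $T+(d+1)W$.
\end{itemize}
The next round starts at $T+(d+2)W$. A sequence of rounds is \emph{correct} if
the following conditions hold.
\begin{enumerate}
\item[{[C1]}] The first round has $r=0$ and a move from the initial state. Each
later round has the previous new values as its old values, and a move from the
previous target state.
\item[{[C2]}] If the controller owns this state, the move is the one given by the
truth value of $\mu$ at the preceding end event.
\item[{[C3]}] We have $r_i'\ge0$ for the flag $\fl{floor}$, and $r_i'\le0$ for
$\fl{test}$ and $\fl{final}$. The flag $\fl{reject}$ does not occur, and no round
follows $\fl{final}$ or $\fl{accept}$.
\end{enumerate}

These conditions can be expressed with past operators. Let each event carry
exactly one uncontrollable proposition, which names the previous move (if any),
the current move, and the position of the event in its round. Let $\fl{ev}$ be
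the disjunction of these propositions. The formula
$\neg\fl{ev}\,\underline{U}_{(0,\infty)}(\fl{ev}\wedge\chi)$ says that the
preceding event satisfied $\chi$, and $\neg\underline{F}_{(0,\infty)}\fl{ev}$
identifies the first event. This expresses the order of the labels and [C2].

Each timing condition bounds the distance from an event to the most recent
earlier event of a specified kind $\chi$. In particular, the equality of old and
new values says that burst $j$ begins exactly $(d+2)W-m_j$ after the previous
burst $j$ ended, with $m_j$ taken from the previous move. All other distances are
measured from the most recent start event. Such a condition is expressed by
$\neg\chi\,\underline{U}_I\chi$. An exact distance $c$ is the conjunction of the
cases $I=(0,c]$ and $I=[c,\infty)$.

Let $\fl{ok}$ be the past formula that checks these conditions at the current
event. Let $\fl{win}$ hold at the end events of moves with flag $\fl{final}$ or
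$\fl{accept}$. Define the invariant
\begin{equation}\label{eq:phi}
\phi_\alpha:=G_{[0,\infty)}\neg\Big(\fl{win}\wedge
\underline{G}_{[0,\infty)}(\fl{ev}\Rightarrow\fl{ok})\Big).
\end{equation}
It is violated exactly when the events up to some time form a correct sequence of
rounds whose last flag is $\fl{final}$ or $\fl{accept}$. If the controller owns
no state, we omit [C2], and $\phi_\alpha$ is an event formula.

\begin{theorem}\label{thm:formula}
For $\alpha$ as in Theorem~\ref{thm:buffer}, the formula $\phi_\alpha$ is
$\zeta$-realizable if and only if $\zeta\ge\alpha$.
\end{theorem}

\begin{proof}
Let $\zeta<\alpha$ and fix a strategy of the controller. Build $\bs$ round by
round from a winning strategy of the environment in the buffer automaton, using
the true register values for $r$ and $r'$. By nonanticipativity, later rounds do
not change the value of $\mu$ at an end event, so [C2] can be met. Burst $j$ has
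length $m_j+r_j'-r_j\ge k_j\zeta$, and we space its events evenly. All other
consecutive events are more than $\alpha$ apart. Thus $\bs$ is $\zeta$-sporadic
and $\phi_\alpha$ is violated.

Let $\zeta\ge\alpha$. The controller follows a winning strategy in the buffer
automaton for the parameter $\alpha$, which depends only on the moves made so
far. As long as all events satisfy $\fl{ok}$, it sets $\mu$ to its next choice
one time unit after each start event. This respects the dwell time. In a correct
sequence of rounds, sporadicity gives $r_j'\ge r_j+k_j\alpha-m_j$. By induction,
the values announced in the rounds are upper bounds on the true register values
at $\alpha$. By [C3], a violation of $\phi_\alpha$ would hence give a play at
$\alpha$ that the environment wins. This is impossible.
\end{proof}

\begin{remark}
The first half of the proof applies to every nonanticipative strategy. The second
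half needs one choice of $\mu$ per round, and $W$ may be arbitrarily large. So
$\phi_\alpha$ also has the critical value $\alpha$ without a dwell time. For
large $W$, the same is true for every plant that can always be steered to either
truth value of $\mu$ within a fixed time and then hold it.
\end{remark}

\section{Classification and Complexity}
\label{sec:main}

We can now solve Problem~\ref{prob:1}.

\begin{theorem}[Verification]\label{thm:verification}
For a real number $\alpha>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\alpha=\zeta^*(\phi)$ for an event formula $\phi$ that is an
invariant.
\item[(ii)] $\alpha=\zeta^*(\phi)$ for an event formula $\phi$.
\item[(iii)] $\alpha=\zeta^*(\T)$ for a timed automaton $\T$ whose parameter
appears only in guards $x\ge\zeta$.
\item[(iv)] $\alpha$ is not a Liouville number and $\Pre(\alpha)$ is
context-sensitive.
\end{enumerate}
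\end{theorem}

\begin{proof}
Clearly, (i) implies (ii), and (ii) implies (iii) by Section~\ref{sec:ta}.
Theorems~\ref{thm:digits} and~\ref{thm:liouville} show that (iii) implies (iv).
Assume (iv). If $\alpha$ is irrational, (i) follows from
Theorems~\ref{thm:buffer} and~\ref{thm:formula}. If $\alpha$ is rational, take
$G_{[0,\infty)}(\fl{ev}\Rightarrow\neg\underline{F}_{(0,\alpha)}\fl{ev})$.
\end{proof}

The next result solves Problem~\ref{prob:2} except for Liouville numbers.

\begin{theorem}[Synthesis]\label{thm:synthesis}
Let Assumption~\ref{ass:dwell} hold, and let $\alpha>0$ be a real number that is
not Liouville. The following are equivalent.
\begin{enumerate}
\item[(i)] $\alpha=\zeta^*(\phi)$ for an invariant $\phi$ with at most one risk
predicate.
\item[(ii)] $\alpha=\zeta^*(\phi)$ for an ReRiSITL formula $\phi$.
\item[(iii)] The first $n$ binary digits of $\alpha$ can be computed in time
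$2^{O(n)}$.
\end{enumerate}
The implication from (ii) to (iii) also holds for Liouville numbers.
\end{theorem}

\begin{proof}
Statement (iii) is equivalent to $\Pre(\alpha)\in\EE$. Clearly, (i) implies (ii),
and (ii) implies (iii) by Theorem~\ref{thm:digits}. For irrational $\alpha$,
(iii) implies (i) by Theorems~\ref{thm:buffer} and~\ref{thm:formula}. Rational
$\alpha$ are covered by Theorem~\ref{thm:verification}.
\end{proof}

If $\alpha$ is irrational and not Liouville, an approximation within $2^{-cn}$,
for a suitable constant $c$, determines its first $n$ digits. We use this in both
corollaries.

\begin{corollary}
Every positive algebraic number, and also $\pi$, is the critical inter-event time
of an invariant without predicates. The number $\sum_{j\ge1}2^{-j!}$ is not the
critical inter-event time of any event formula or timed automaton.
\end{corollary}

\begin{proof}
Algebraic numbers are not Liouville by Liouville's theorem, and $\pi$ is not
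Liouville by \cite{Mahler}. They can be approximated within $2^{-cn}$ in space
$O(n)$, by bisection and by summing the series in Machin's formula, respectively.
The last number is Liouville. Apply Theorem~\ref{thm:verification}.
\end{proof}

\begin{corollary}\label{cor:lower}
Let Assumption~\ref{ass:dwell} hold. For every formula $\phi$ with
$\zeta^*(\phi)<\infty$, there is a $k$ such that $\zeta^*(\phi)$ can be
approximated within $2^{-n}$ in time $O(2^{kn})$. For every $k$, there is an
invariant $\phi$ with $\zeta^*(\phi)\in(0,1)$ for which no deterministic
algorithm achieves this bound.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:digits}. For the second, consider
continued fractions $\alpha=[0;b_1,b_2,\dots]$ with all $b_n\in\{1,2\}$. They are
not Liouville, as their partial quotients are bounded. Two of them that first
differ at position $n$ are at least $2^{-cn}$ apart, for an absolute integer
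constant $c$. An approximation within $2^{-cn-2}$ thus yields $b_n$ with
polynomial overhead. By diagonalization, choose $(b_n)$ computable in time
$2^{O(n)}$ but not in time $O(2^{(ck+1)n})$. Then $\alpha$ satisfies
Theorem~\ref{thm:synthesis}(iii), and it cannot be approximated within $2^{-n}$
in time $O(2^{kn})$.
\end{proof}

The specifications constructed here are large and are not meant for applications.
They show what an algorithm for the whole logic can achieve. No method can always
return the feasible values of $\zeta$ as an interval with rational or algebraic
endpoints, even in verification. In synthesis, bisection on $\zeta$ with
Lemma~\ref{lem:game} takes time polynomial in the inverse precision, and no
method can in general do with less than a polynomial dependence.

\section{Conclusion}
\label{sec:conclusion}

We have determined the positive reals that occur as critical inter-event times in
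verification. They are the non-Liouville numbers whose binary prefixes can be
recognized in nondeterministic linear space. For synthesis with a dwell time,
exponential time takes the place of linear space, and this classifies all
non-Liouville critical values. It remains open which Liouville numbers, if any,
occur in synthesis. It would also be useful to identify fragments of ReRiSITL in
which the critical inter-event time is always rational.

\end{document}
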